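# Pure Equilibria of Rotor Games: from Tree-like Multigraphs to Structured Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *rotor walk*, each vertex of a directed multigraph sends a particle along its outgoing arcs in cyclic order, until a sink is hit. In a *rotor game*, players simultaneously choose the initial positions of the rotors they own and are paid according to this sink. Auger, Coucheney and Duhazé showed that two-player zero-sum rotor games on tree-like multigraphs have pure equilibria. We find all digraphs with this property.

Fix a digraph $D$ whose vertices are reachable from the starting vertex. Consider the stopping games obtained by repeating or omitting arcs of $D$ and adding arcs to sinks. All the two-player zero-sum games among them have a pure equilibrium if and only if $D$ is *structured*, a property that we describe both by two reduction rules and by two obstructions. The same digraphs are obtained for two players with arbitrary payoffs, and for any number of players with binary payoffs. In the binary case, an equilibrium is computed with $O(|\mathcal A|\log|\mathcal A|)$ arithmetic operations, where $\mathcal A$ is the set of arcs. If $D$ is strongly connected and not structured, then every 0/1 matrix game occurs on $D$, up to dominated strategies. Finally, deciding whether a pure equilibrium exists is NP-hard for two-player zero-sum games on multigraphs shaped like a single cycle.

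## 1 Introduction

A rotor walk is a deterministic counterpart of a random walk. Every vertex holds a cyclic list of its outgoing arcs and a pointer into this list, called its rotor. A particle leaves a vertex by the arc under the pointer, and the pointer then advances. Predicting the sink where the particle stops is the ARRIVAL problem of Dohrau et al. [5]. Although the walk may be exponentially long, Fan and Kim [7] recently gave a polynomial algorithm.

Players were introduced by Fearnley et al. [8], who let them choose an arc at every visit. Auger, Coucheney and Duhazé [1] proposed another model, in which a player only chooses the *initial* positions of some rotors. These choices are simultaneous, so there is no general reason for a pure equilibrium to exist, and [1] contains a game without one. Nevertheless, they proved that two-player zero-sum games on tree-like multigraphs always have one. Their tool is the *return flow*, which measures how many entries into a subtree are needed before the particle is absorbed there. Later work on trees and related classes [2, 9, 13] concerns walks without players, and we know of no extension of this equilibrium theorem.

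We ask which property of trees is responsible: **on which digraphs does every two-player rotor game have a pure equilibrium?**

The answer is close to the class of flowcharts of structured programs. Reduction rules and forbidden subgraphs for series-parallel networks and flowcharts have a long history; see Duffin [6], McCabe [14], Valdes [18], Gulan [10] and Bento et al. [3]. Our class also allows arbitrary acyclic parts and some cycles with several entries, so we prove the graph-theoretic statements that we need. The main obstruction is the network of Braess's paradox, closed into a circuit. Milchtaich [15] characterized by a similar exclusion the undirected networks in which that paradox cannot occur.

#### Contributions and Organization of the Paper

Throughout, games are stopping and all vertices of the digraph $D$ are reachable from the starting vertex. A game *on* $D$ may use each arc of $D$ any number of times, including zero, and may have arbitrary arcs to sinks. These notions are defined in Section 2.

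In Section 3 we study a digraph with three vertices on which all 0/1 matrix games occur. Section 4 defines structured digraphs and extends return flows to their regions. This gives equilibria in Section 5. Section 6 identifies the obstructions and proves the main result, Theorem 18. Section 7 gives the algorithms. In particular it computes equilibrium strategies for zero-sum games with integer values, a task left open for trees in the arXiv version of [1]. Sections 8 and 9 give two limits: NP-hardness on cycles, and a three-player game on a tree without pure equilibrium.

In the table below, new results are in bold and times count arithmetic operations.

| Digraph | Players and payoffs | Pure equilibrium | Complexity |
|---|---|---|---|
| Tree | two, zero-sum | always [1] | $O(\lvert\mathcal A\rvert)$ for binary values [1] |
| Structured | any number, binary | **always** | $\boldsymbol{O(\lvert\mathcal A\rvert\log\lvert\mathcal A\rvert)}$ |
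| Structured | two, zero-sum | **always** | $\boldsymbol{O(\lvert\mathcal A\rvert\log^2\lvert\mathcal A\rvert)}$ |
| Structured | two, arbitrary | **always** | **polynomial** |
| Any other digraph | two, zero-sum, binary | **not always** | **NP-hard on the class of cycles** |
| Some simple tree | three, arbitrary | **not always** | |

## 2 Basic Definitions

### 2.1 Rotor Walks

**Definition 1 (Rotor Graph).** A *rotor graph* is a finite directed multigraph without loops, with vertex set $V_0\cup S_0$ and arc set $\mathcal A$. The vertices of $S_0$, called *sinks*, have no outgoing arc. The outgoing arcs of each $v\in V_0$ are cyclically ordered. A *configuration* $\rho$ selects an outgoing arc $\rho(v)$ at each $v\in V_0$. A particle at $v$ moves along $\rho(v)$, after which $\rho(v)$ is replaced by the next arc.

All our rotor graphs are *stopping*: every vertex has a directed path to a sink. Every walk then ends in a sink, called its *exit sink*. Otherwise, the set of vertices visited infinitely often would be closed under outgoing arcs.

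We write the order at a vertex as the cyclic word of the heads of its arcs. When the initial position is prescribed, it is the first letter. A *counter* of value $r$, with sink $s$ and successor $w$, is a vertex with prescribed word $w^{r-1}s$. It sends the particle to $s$ at the $r$-th visit. A counter of value $\infty$ always sends it to $w$.

### 2.2 Rotor Games

**Definition 2 (Rotor Game).** A *rotor game* consists of a rotor graph, a starting vertex $u_0\in V_0$, and finitely many players. The players own disjoint subsets of $V_0$, and each has an integer payoff function on $S_0$. Unowned vertices have prescribed initial positions. A *strategy* is a choice of initial positions for all the vertices of one player. Payoffs are evaluated at the exit sink of the walk from $u_0$. A *pure equilibrium* is a choice of strategies from which no single player can profitably deviate.

The game is *binary* if each payoff function takes at most two values, so that each player has a *target set* of sinks. It is *zero-sum* if there are two players, Max and Min, with opposite payoffs. In examples, $\mathbf 0$ and $\mathbf 1$ are sinks that pay $0$ and $1$ to Max.

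A zero-sum game has a pure equilibrium if and only if its max-min and min-max over pure strategies are equal. A strategy is *dominated* if another strategy of the same player does at least as well against every reply. Removing a dominated strategy changes neither the max-min nor the min-max.

**Definition 3 (Game on a Digraph).** A *rooted digraph* is a finite digraph $D$ without loops or parallel arcs, with a root $u_0$ from which all vertices are reachable. Opposite arcs are allowed. A rotor game is *on* $D$ if it starts at $u_0$, if $V_0=V(D)$, and if each of its arcs either ends in a sink or is a copy of an arc of $D$.

We write $\Gamma^+(v)$ and $\Gamma^-(v)$ for the sets of out-neighbours and in-neighbours of $v$ in $D$. We shall use the following result.

**Theorem 4 (Gurvich [11]; Gurvich and Naumova [12]).** *Consider two finite strategy sets and a map from pairs of strategies to a finite set $\Omega$ of outcomes. Suppose that every binary zero-sum assignment of payoffs to $\Omega$ gives a game with a pure equilibrium. Then so does every assignment of payoffs. An equilibrium can be found in time polynomial in $|\Omega|$, given an oracle that returns the winner and a winning strategy of the binary zero-sum games.*

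## 3 A Path with One Extra Arc

Let $T$ be the digraph with vertices $x,y,z$ and arcs
$$(x,y),\ (y,x),\ (y,z),\ (z,y),\ (z,x).$$
Without the last arc, $T$ is a path and the theorem of [1] applies. With it, both $y$ and $z$ contribute to the number of visits of $x$. This addition is enough to encode any win-lose game.

**Theorem 5 (Universality).** *Let $M$ be a $p\times q$ matrix with entries in $\{0,1\}$. For any choice of root in $T$, there is a zero-sum game on $T$ that becomes the matrix game $M$ after successive removals of dominated strategies. In this game Max owns $y$, Min owns $z$, and $x$ is a counter.*

*Proof.* Let $\varepsilon_x=1$ if $x$ is the root and $\varepsilon_x=0$ otherwise, and define $\varepsilon_z$ likewise. With $M_{0j}=0$, set
$$L=2p+1,\qquad K=p(p+1)+1,\qquad b_i=K-1-i(i+1),\qquad k_{ij}=2i+M_{ij}-M_{i-1,j}.$$
For each $j$, the numbers $k_{1j},\dots,k_{pj}$ lie in $[1,L]$ and are nondecreasing. Define the word
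$$W_j=\prod_{i=1}^{p}y^{L-k_{ij}}\,x^{k_{ij}}.$$
Let $N_W(n)$ be the number of letters $x$ among the first $n$ letters of a word $W$. Then $N_{W_j}(iL)=i(i+1)+M_{ij}$.

The vertex $x$ is a counter of value $K+\varepsilon_x$, with sink $\mathbf 1$ and successor $y$. The words of $y$ and $z$ are respectively
$$\prod_{i=1}^{p}\left(z^{\,iL-\varepsilon_z}\,x^{\,b_i}\,\mathbf 0\right)\qquad\text{and}\qquad\prod_{j=1}^{q}\left(W_j\,\mathbf 1\right).$$
Let $\sigma_i$ and $\tau_j$ be the strategies that start at the beginning of the $i$-th and $j$-th factors.

A word is never read beyond its first sink. So a strategy of Max reads $z^ax^b\mathbf 0$, and a strategy of Min reads $W\mathbf 1$ with $W$ a suffix of some $W_j$. The walk ends in $\mathbf 0$ exactly when the particle is at $y$ after these $a+b$ letters have been used. For this, $z$ must pass it on $a+\varepsilon_z$ times, and $x$ must pass it on $\varepsilon_x+b+N_W(a+\varepsilon_z)$ times. Hence Min wins if and only if
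$$|W|\ge a+\varepsilon_z\qquad\text{and}\qquad b+N_W(a+\varepsilon_z)<K.\tag{1}$$

Increasing $a$ or $b$ can only help Max, so each of his other strategies is dominated by some $\sigma_i$. Remove them.

If position $n$ of $W_j$ holds an $x$, then so does position $n+L$, when it exists. Thus sliding a window of length $iL$ to the right never decreases its number of letters $x$. A suffix $W$ of $W_j$ is therefore shorter than $iL$ or satisfies $N_W(iL)\ge N_{W_j}(iL)$. So each other strategy of Min is now dominated by some $\tau_j$.

Finally $b_i+N_{W_j}(iL)=K-1+M_{ij}$. By (1), the payoff of $(\sigma_i,\tau_j)$ is $M_{ij}$. ∎

Taking for $M$ the $2\times2$ identity matrix gives a game without pure equilibrium.

## 4 Structured Digraphs: Return Flow of a Region

### 4.1 Structured Digraphs

A *terminal component* is a strongly connected component that no arc leaves.

**Definition 6 (Structured Digraph).** A rooted digraph is *structured* if it can be emptied by the following rules.

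- **Contraction.** Let $(u,v)$ be an arc such that $v\ne u_0$, $\Gamma^-(v)=\{u\}$, and at least one of $u,v$ has exactly one out-neighbour. Merge $v$ into $u$, discarding loops and duplicate arcs.
- **Deletion.** Remove a terminal component that is a single vertex or a directed cycle.

A rooted digraph whose underlying graph is a tree is structured, since a leaf other than $u_0$ can be contracted or deleted. Acyclic rooted digraphs are structured too. So are trees of directed cycles glued at vertices, and out-trees with any set of arcs leading back to the root.

### 4.2 Return Flows

**Definition 7 (Region).** In a rotor game, a *region* is a set $R\subseteq V_0$ with an *entry* $e\in R$ such that:

- all arcs entering $R$ end at $e$, and $u_0\notin R\setminus\{e\}$;
- all arcs from $R$ to $V_0\setminus R$, if there are any, end at one vertex, called the *exit*.

A *passage* starts with the particle at $e$ and ends when it leaves $R$. The results of successive passages depend only on the initial rotors in $R$.

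**Definition 8 (Return Flow and Score).** The *return flow* $r_\rho(R)$ is the index of the first passage that ends in a sink, or $\infty$ if there is none. When it exists, this sink is denoted by $s_\rho(R)$. The *score* for a target set $X\subseteq S_0$ is
$$\kappa_X(R,\rho)=\begin{cases}0&\text{if }r_\rho(R)=\infty,\\ 1/r_\rho(R)&\text{if }s_\rho(R)\in X,\\ -1/r_\rho(R)&\text{otherwise.}\end{cases}$$

For a subtree, this is the return flow of [1]. The score expresses the preference used there: win as early as possible, or else lose as late as possible.

A finite return flow is at most $2^{|\mathcal A|}$. Indeed, the configurations of $R$ at the beginning of passages $1,\dots,r_\rho(R)$ must be distinct, since a repetition would make the passages periodic.

**Lemma 9 (Monotonicity).** *Let $\rho$ and $\rho'$ agree outside a region $R$, with $\kappa_X(R,\rho)\le\kappa_X(R,\rho')$. If the exit sink for $\rho$ is in $X$, then so is the exit sink for $\rho'$.*

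*Proof.* Let $r,r'$ be the two return flows, and let $n=\min(r,r')$. Outside $R$, the two walks coincide until the $n$-th passage begins. If it never begins, they have the same exit sink.

Suppose that it begins. If $r=n$, then $s_\rho(R)$ is the exit sink for $\rho$, so $\kappa_X(R,\rho)=1/n$. As $r'\ge n$, the inequality between scores forces $r'=n$ and $s_{\rho'}(R)\in X$. If $r>n$, then $r'=n$ and $\kappa_X(R,\rho')\ge\kappa_X(R,\rho)>-1/n$, so again $s_{\rho'}(R)\in X$. In both cases $s_{\rho'}(R)$ is the exit sink for $\rho'$. ∎

## 5 Binary Rotor Games

**Theorem 10 (Existence of a Pure Equilibrium).** *Every binary game on a structured digraph has a pure equilibrium, for any number of players.*

*Proof.* Consider a region $R$ in which all rotors are prescribed, except possibly at one vertex $g$. To *fix* $g$ is to prescribe a position that maximizes the score of $R$ for the target set of the owner of $g$. If $g$ has no owner, nothing is done. By Lemma 9, switching $g$ to this position never hurts its owner, whatever the other choices are. Any deviation in the old game is thus matched by a deviation in the new one. So an equilibrium of the new game is an equilibrium of the old one.

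We follow a sequence of rules that empties the digraph, and fix all vertices on the way. Each vertex $v$ of the current digraph stands for a *block* $B(v)\ni v$, initially $\{v\}$. We maintain three properties.

1. The blocks partition the non-sink vertices of the current game, and $u_0\notin B(v)\setminus\{v\}$.
2. An arc from a block $B(u)$ to another block $B(v)$ ends at $v$. It exists only if $(u,v)$ is an arc of the current digraph.
3. Each block has exactly one vertex not yet fixed, its *pivot*.

In particular, if $v$ has at most one out-neighbour, then $B(v)$ is a region with entry $v$, and its pivot can be fixed.

For a contraction of $(u,v)$, choose one of $u,v$ that has exactly one out-neighbour, and fix the pivot of its block. Then replace $B(u)$ by $B(u)\cup B(v)$. The three properties are preserved because $\Gamma^-(v)=\{u\}$ and $v\ne u_0$.

For a deletion, fix the pivots of all the deleted blocks, and let $U$ be the union of these blocks. The particle can leave $U$ only for a sink. Since all rotors in $U$ are prescribed, this sink depends only on the vertex where $U$ is entered. If $u_0\notin U$, redirect each arc entering $U$ to the corresponding sink and remove $U$. This changes no outcome, and the game remains stopping. If $u_0\in U$, the digraph has been emptied.

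At the end no player has a choice left, so the positions that were fixed form an equilibrium. ∎

## 6 Obstructions

### 6.1 The Split Digraph

The *split digraph* $D^\pm$ has an *in-node* $v^-$, an *out-node* $v^+$ and an arc $(v^-,v^+)$ for each vertex $v$ of $D$. It also has an arc $(u^+,v^-)$ for each arc $(u,v)$ of $D$. Every in-node has a single outgoing arc, and every out-node has a single incoming arc. Degrees, cut nodes and minors refer to the underlying undirected graph, which is simple.

A *theta* consists of two nodes $g\neq m$, called its poles, and three internally disjoint directed paths: $P_1$ and $P_2$ from $g$ to $m$, and $P_0$ from $m$ to $g$. In a split digraph, $g$ must be an out-node and $m$ an in-node. The sets of inner nodes of the three paths are the *sides* of the theta.

**Definition 11 (Obstructions).**

- A *Braess circuit* is a theta together with a directed path from one side to another, meeting the theta only at its ends.
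- A *forked theta* is a theta together with a node $c$ outside it and two directed paths from $c$ to two different sides. These paths share only $c$, and meet the theta only at their last nodes.

As undirected graphs, both obstructions are subdivisions of $K_4$.

### 6.2 Digraphs without Obstructions

In Lemmas 12 to 14, $H$ is a strongly connected subdigraph of a split digraph, with at least one arc. No node of $H$ has both two incoming and two outgoing arcs. Consequently $H$ has no cut node, and every ear in a directed ear decomposition starting from a cycle has distinct ends.

A *bare pair* of $H$ is a pair of internally disjoint undirected paths with the same two ends, where the ends have degree at least 3 in $H$ and the inner nodes have degree 2.

**Lemma 12 (Bare Pairs).**

1. *A bare pair consists of two of the three paths of some theta of $H$.*
2. *If $H$ has no $K_4$ minor and is not a cycle, then for every node $y$ there is a bare pair that does not have $y$ as an inner node.*

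*Proof.* (1) A node of degree 2 has one incoming and one outgoing arc, so both paths are directed. If they have the same direction, add a directed path in the opposite direction between their ends. Otherwise they form a directed cycle, which is not all of $H$. An ear attached to this cycle must join the two ends of the pair, and we add it.

(2) By Dirac's theorem [4], a simple graph of minimum degree at least 3 has a $K_4$ minor. This remains true if one vertex is allowed to have degree 2: glue two copies of the graph at that vertex, and note that the minor lies in one copy.

Suppress all nodes of degree 2 other than $y$. Since $H$ has no cut node and is not a cycle, no loop appears and at least two nodes have degree at least 3. The resulting multigraph cannot be simple, so it has two parallel edges. If one of their ends had degree 2, the other would be a cut node. Hence these edges come from a bare pair, of which $y$ is not an inner node. ∎

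**Lemma 13 (Separating Theta).** *Let $x$ be an inner node of a bare pair $Z$, and let $y$ be a node of $H$ outside $Z$. Then $H$ contains a theta with $x$ on one side, and a directed path from $y$ to another side. This path may be trivial, and meets the theta only at its last node.*

*Proof.* Extend $Z$ to a theta $\Theta$ with poles $g,m$ and paths $P_0,P_1,P_2$. Let $K$ be a directed cycle of $\Theta$ through $x$, with $K=Z$ if $Z$ is a directed cycle. Take a directed path from $y$ that meets $K$ only at its last node $y'$.

Inner nodes of $Z$ can be reached from $y$ only through $g$ or $m$, which lie on $K$. So the path contains none of them. Also $y'\ne g$, since the only arc entering $g$ lies on $K$. Hence either $y'=m$, or $Z=P_1\cup P_2$ and $y'$ is an inner node of $P_0$. In the second case $\Theta$ is the required theta.

Suppose $y'=m$, so that $y\notin K$. Take a directed path to $y$ that meets $K$ only at its first node $z$. Then $z\notin\{m,x\}$, because each of $m,x$ has a single outgoing arc, which lies on $K$. Together, the two paths give a walk $z,a_1,\dots,a_k,m$ through $y$, with all $a_i$ outside $K$. This walk contains a directed path $P$ from $z$ to $m$ whose last inner node is $a_k$.

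Now $K\cup P$ is a theta with poles $z$ and $m$, and $x$ lies on a side contained in $K$. The node $y$ reaches $a_k$ without meeting $K$, and we stop such a path at its first node on $P$. ∎

**Lemma 14 (Minors and Braess Circuits).** *If $H$ has a $K_4$ minor, then it contains a Braess circuit.*

*Proof.* We may assume that no proper strongly connected subdigraph of $H$ has a $K_4$ minor. Then $H$ has no bare pair. Indeed, by Lemma 12, one path of such a pair goes from $g$ to $m$ in a theta. Removing its arcs and inner nodes preserves strong connectivity, as the theta has a second path from $g$ to $m$. It also preserves the minor, as we only remove a subdivided parallel edge.

Write $H=H'\cup P$, where $P$ is the last ear of an ear decomposition and goes from $x$ to $y$. The digraph $H'$ is strongly connected and has no $K_4$ minor. It is not a cycle, since a theta has no $K_4$ minor. By Lemma 12, $H'$ has a bare pair $Z$ of which $y$ is not an inner node.

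As $Z$ is not bare in $H$, the node $x$ is an inner node of $Z$. If $y$ were an end of $Z$, then $P$ and the subpath of $Z$ joining $x$ directly to $y$ would form a bare pair of $H$. So $y$ is outside $Z$. Apply Lemma 13 in $H'$, and put $P$ in front of the path it provides. This gives a Braess circuit. ∎

**Lemma 15 (Reduction).** *Let $D$ be a rooted digraph such that $D^\pm$ contains no obstruction. Then every terminal component of $D$ can be deleted or contains an arc that can be contracted. Moreover, no application of a rule creates an obstruction. In particular, $D$ is structured.*

*Proof.* Let $C$ be a terminal component that cannot be deleted. Then $H=C^\pm$ is strongly connected and is not a cycle. By Lemma 14 it has no $K_4$ minor. For $v\in C$, *mark* $v^-$ if $v=u_0$ or if $v$ has an in-neighbour outside $C$.

We claim that some bare pair $Z$ of $H$ has no marked inner node. If no marked node has degree 2 in $H$, any bare pair will do. Otherwise, let $y$ be a marked node of degree 2, and take $Z$ from Lemma 12(2). Then $y$ is outside $Z$. Suppose that an inner node $x$ of $Z$ is marked.

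We have $u_0\notin C$, since otherwise $C=D$ and only one node is marked. As $C$ is terminal, there are directed paths from $u_0^-$ to $x$ and to $y$ that meet $H$ only at their ends. Let $c$ be the last node of the first path that lies on the second. Keep the parts of the two paths that start at $c$, and extend the second one by Lemma 13. This produces a forked theta, a contradiction. The claim follows.

The inner nodes of $Z$ thus have degree 2 in the whole of $D^\pm$, and none of them is $u_0^-$. View $Z$ inside a theta with poles $g,m$.

- Suppose that a path of $Z$ from $g$ to $m$ has inner nodes. The first two are $v^-,v^+$ for some vertex $v\ne u_0$. This vertex has one in-neighbour and one out-neighbour, so its incoming arc can be contracted.
- Otherwise, since $H$ is simple, $Z$ consists of the arc $(g,m)$ and of a path $P_0$ of length at least 3. This path begins with $u^-,u^+,v^-$, where $u^+$ and $v^-$ are inner nodes. Then $(u,v)$ can be contracted.

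Finally, let $D'$ be obtained from $D$ by a rule. It is rooted or empty. We check that $D^\pm$ contains a subdivision of $D'^\pm$. This is clear for a deletion. For a contraction with $\Gamma^+(v)=\{w\}$, the possible new arc $(u^+,w^-)$ is represented by the path $u^+v^-v^+w^-$. For a contraction with $\Gamma^+(u)=\{v\}$, the arc joining the two nodes of the merged vertex is represented by $u^-u^+v^-v^+$. A subdivision of an obstruction is an obstruction, so $D'^\pm$ contains none. ∎

### 6.3 Games without Equilibrium

To build a game along a subdigraph of $D^\pm$, we specify the words of a few vertices. Every other vertex used by the subdigraph gets a single arc, which follows the subdigraph. Unused vertices get a single arc to $\mathbf 0$.

**Lemma 16 (Games on a Braess Circuit).** *Let $D$ be a rooted digraph such that $D^\pm$ contains a Braess circuit. Then every 0/1 matrix game is obtained, by removing dominated strategies, from a zero-sum game on $D$ in which each player owns one vertex.*

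*Proof.* The circuit has four nodes of degree 3, joined by six directed paths. Each of these nodes has out-degree 1 or 2, so two are out-nodes and two are in-nodes. Name them $y^+,z^+,x^-,t^-$ so that two of the paths are $y^+\to z^+$ and $x^-\to t^-$. The degrees force the other four to be
$$z^+\to x^-,\qquad z^+\to t^-,\qquad y^+\to x^-,\qquad t^-\to y^+.$$
The vertices $x,y,z$ are distinct, because $x^+$ is an inner node of the path from $x^-$ to $t^-$.

We therefore have routes from $y$ to $x$ and to $z$, from $z$ to $x$ and to $y$, and from $x$ to $y$. None of them meets $x$, $y$ or $z$ on the way. They play the roles of the five arcs of $T$. Add a shortest path from $u_0^-$ to the circuit. The particle then first meets a fixed vertex among $x,y,z$, and we use the game of Theorem 5 with this vertex as root. ∎

**Lemma 17 (Games on a Forked Theta).** *Let $D$ be a rooted digraph such that $D^\pm$ contains a forked theta. Then some binary zero-sum game on $D$, in which each player owns one vertex, has no pure equilibrium.*

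*Proof.* By Lemma 16 we may assume that there is no Braess circuit. By Lemma 14, the forked theta is then not contained in one strongly connected component. So its node $c$ is not reachable from the theta, and a path from $u_0^-$ to $c$ avoids the theta.

The two paths of the fork end in nodes with two incoming arcs, hence in in-nodes $e^-$ and $f^-$. In the union of these two paths and of the path from $u_0^-$, take a minimal out-tree rooted at $u_0^-$ that contains $e^-$ and $f^-$. These two nodes are its leaves, so it has exactly one branching node. Min owns the corresponding vertex, and thereby chooses whether the particle enters the theta at $e$ or at $f$.

Write the poles as $g^+$ and $m^-$. Max owns $g$. Let the letters $a$ and $b$ denote the moves from $g$ along $P_1$ and $P_2$. Up to symmetry, there are two cases.

*Case 1: $e^-\in P_1$ and $f^-\in P_2$.* We adapt the example of [1] in which the optimal strategy depends on the starting vertex. Make $e$ and $f$ counters of value 2 with sink $\mathbf 1$, and give $g$ the word $a\mathbf 0b\mathbf 0$. After an entry at $e$, Max wins if and only if he starts with $a$. After an entry at $f$, he wins if and only if he starts with $b$.

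*Case 2: $e^-\in P_1$ and $f^-\in P_0$.* Here $m\notin\{e,f,g\}$. Make $e$ a counter of value 2 with sink $\mathbf 0$, and $m$ a counter of value 3 with sink $\mathbf 1$. Give $g$ the word $bb\mathbf 0bab\mathbf 0$. After an entry at $e$, both counters are visited once before $g$ is reached, so Max wins if and only if he starts with $bb$. After an entry at $f$, neither is visited before $g$. Max then needs three moves in $\{a,b\}$ with at most one $a$, so he wins if and only if he starts with $bab$.

In both cases Max can answer each choice of Min, but no strategy answers both. The max-min is 0 and the min-max is 1. ∎

### 6.4 The Characterization

We can now assemble the main theorem.

**Theorem 18 (Characterization).** *For a rooted digraph $D$, the following are equivalent.*

1. *Every two-player zero-sum game on $D$ has a pure equilibrium.*
2. *Every two-player game on $D$ has a pure equilibrium.*
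3. *Every binary game on $D$, with any number of players, has a pure equilibrium.*
4. *$D$ is structured.*
5. *$D^\pm$ contains neither a Braess circuit nor a forked theta.*

*Proof.* Lemma 15 gives (5)⇒(4). Theorem 10 gives (4)⇒(3). Theorem 4, with the sinks as outcomes, gives (3)⇒(2). Clearly (2)⇒(1). Lemmas 16 and 17 give (1)⇒(5). ∎

**Corollary 19 (Dichotomy).** *A strongly connected digraph $D$ is structured if and only if $D^\pm$ has no $K_4$ minor. If it is not structured, every 0/1 matrix game occurs on $D$ up to dominated strategies. The symmetric digraph of a connected undirected graph is structured if and only if this graph is a tree.*

*Proof.* The case of one vertex is trivial, and otherwise $D^\pm$ is strongly connected. Both obstructions have a $K_4$ minor, so the first two claims follow from Theorem 18 and Lemmas 14 and 16.

Trees are structured. An undirected cycle $v_1\dots v_n$ gives the cycle $v_1^-v_1^+\dots v_n^-v_n^+$ in $D^\pm$. Its chords $v_2^+v_1^-$ and $v_3^+v_2^-$ cross, which yields a $K_4$ minor. ∎

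## 7 Computing Equilibria

### 7.1 Revolving Routine for a Block

We now implement the proof of Theorem 10. Once the pivot of a region $R$ has been fixed, $R$ behaves as a counter of value $r_\rho(R)$ with sink $s_\rho(R)$. We store it as such, with its value in binary. Its successor is the out-neighbour of its block in the current digraph, if there is one.

A block thus consists of its pivot and some counters. Two properties hold throughout.

- Following successors from a counter leads, without repetition, to the pivot or out of the block.
- Following successors from the entry leads to the pivot. (The entry may be the pivot itself.)

Indeed, a contraction of $(u,v)$ does one of two things. Either it adds to $B(u)$ a counter whose successor is $u$ or lies outside the new block, or it adds to $B(v)$ a new entry, which is a counter with successor $v$. Both operations preserve the two properties, as does a deletion.

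The next lemma uses two ideas from the routines of [1]: skipping full turns, and sliding a window around the rotor. The difference is that several arcs with distinct heads may now lead to the same counter.

**Lemma 20 (Revolving Routine).** *Consider a block that is a region, with $c$ counters and a pivot $g$ of out-degree $d$. Its return flows and sinks for all $d$ positions of $g$ can be computed with $O((c+d)\log(c+d+1))$ arithmetic operations.*

*Proof.* Whenever an arc of $g$ or a successor link leads to a sink $s$, send it instead to a new counter of value 1, with sink $s$ and successor $g$. Replace the exit by a counter $\omega$ of value $\infty$ whose successor is the entry. The passages now form a single walk, and the return flow is one plus the number of visits to $\omega$. The successor links form a tree directed towards $g$. Each arc of $g$ starts a *trip* along a path of this tree.

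First simulate the initial trip from the entry to $g$. If it ends in a sink, the position of $g$ is irrelevant. Otherwise, let $r_t\ge1$ be the remaining value of each counter $t$. Let $n_t$ be the number of arcs of $g$ whose trip contains $t$; these numbers are subtree sums. Put
$$q=\min_{t:\,n_t>0}\left\lfloor\frac{r_t-1}{n_t}\right\rfloor.$$
If $q=\infty$, all return flows are infinite. Otherwise, whatever its position, the rotor completes $q$ full turns and the particle is absorbed during the next one. Subtract $qn_t$ from each $r_t$.

Number the arcs of $g$ periodically as $a_1,a_2,\dots$. For the initial position $a_i$, let $a_{j(i)}$ be the arc whose trip ends in a sink, where $i\le j(i)<i+d$. Omitting the first trip can only leave the counters higher, so $j$ is nondecreasing.

We can therefore find $j(1),\dots,j(d)$ by sliding a window of completed trips. This takes $O(d)$ operations of two kinds: adding $\pm1$ to all values on a path to the root, and finding the first counter of value 1 on such a path. The latter is a search for a minimum, with ties broken by depth. The dynamic trees of Sleator and Tarjan [16] support path additions and path minima in logarithmic time.

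For each $i$, the absorbing counter gives the sink. The number of visits to $\omega$ is $qn_\omega$, plus the number of trips in the window that contain $\omega$, plus one if $\omega$ precedes the absorbing counter on the last trip. ∎

### 7.2 Binary and Integer Values

**Theorem 21 (Equilibrium Algorithm).** *For a game on a structured digraph, a pure equilibrium can be computed*

1. *with $O(|\mathcal A|\log|\mathcal A|)$ operations if the game is binary, for any number of players;*
2. *with $O(|\mathcal A|\log^2|\mathcal A|)$ operations if it is two-player zero-sum;*
3. *in polynomial time if it has two players with arbitrary payoffs.*

*An operation is a comparison of payoffs or an arithmetic operation on integers of $O(|\mathcal A|)$ bits.*

*Proof.* (1) Keep only the arcs of $D$ that are present in the game, and then only the vertices reachable from $u_0$. The rotors of the other vertices are irrelevant. By Theorem 18, the resulting digraph has no obstruction. Process its strongly connected components in reverse topological order. In each one, contract arcs as long as possible, then delete it. Lemma 15 shows that this never gets stuck.

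Store the arcs in balanced search trees, as pairs of nodes of the split digraph. A contraction with $\Gamma^+(v)=\{w\}$ removes two arcs and inserts at most one. A contraction with $\Gamma^+(u)=\{v\}$ removes $(u,v)$, pairs $u^-$ with $v^+$, and removes at most one loop. In both cases only $O(1)$ vertices are affected. An arc can become contractible only if it is the sole incoming or sole outgoing arc of one of them. So a list of candidates is maintained in logarithmic time per contraction.

Each pivot is fixed once, using Lemma 20. At most $|V_0|$ regions are turned into counters, and each of these counters takes part in at most one call of that lemma. When a cycle of counters is deleted, the exit sink from a vertex belongs to the first counter of minimum value met from that vertex. These sinks are found in linear time. The total is $O(|\mathcal A|\log|\mathcal A|)$ operations, and the bound on return flows in Section 4.2 controls the size of the integers.

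(2) As in [1], let $G_n$ be the binary zero-sum game in which Max must reach a sink paying at least $n$. Bisection over the payoffs of the reachable sinks finds the largest $n$ for which Max wins $G_n$. This takes $O(\log|\mathcal A|)$ calls to (1). Take the strategy of Max from an equilibrium of $G_n$, and that of Min from an equilibrium of $G_{n+1}$. The first guarantees at least $n$ and the second at most $n$, so they form an equilibrium.

(3) Use (1) as the oracle of Theorem 4. ∎

## 8 Two-player Rotor Games on a Cycle

By Corollary 19, closing a path into a cycle destroys the guarantee of an equilibrium. We show that it also makes the games hard to solve. A *cycle game* is a game on the symmetric digraph of an undirected cycle.

### 8.1 Two Arms

Consider the cycle $z,v_1,\dots,v_k,v'_{k'},\dots,v'_1$, with root $z$. The $v_i$ and the $v'_i$ form two *arms*. In each arm, a move towards $z$ is *up* ($\uparrow$) and the opposite move is *down* ($\downarrow$). Both moves between $v_k$ and $v'_{k'}$ are down. Every vertex of an arm will have arcs of both kinds.

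The vertices $v_1$ and $v'_1$ have the prescribed word $z\downarrow\downarrow\mathbf 0\downarrow\downarrow$, where the move to $\mathbf 0$ also counts as up. No other vertex of an arm has an arc to a sink. Min owns only $z$, with word $v_1v_1\mathbf 1v'_1v'_1\mathbf 1$. Let $\tau$ and $\tau'$ be the strategies that start with $v_1v_1$ and with $v'_1v'_1$. Any other strategy of Min loses: the first up move of $v_1$ or $v'_1$ leads to $z$, and the particle is sent to $\mathbf 1$ no later than this return.

Given the initial position of $v_i$, let $F_i(n)$ be the number of down moves that precede its $(n+1)$-th up move. This function is nondecreasing. If at some time $v_i$ has made $\alpha_i$ up moves and $\delta_i$ down moves, then
$$\delta_i\le F_i(\alpha_i),\qquad\text{and}\qquad \delta_i\ge F_i(\alpha_i-1)\ \text{ if }\alpha_i\ge1.\tag{2}$$
Define
$$\lambda_0=0,\quad\mu_0=1,\qquad\lambda_i=F_i(\lambda_{i-1}),\qquad\mu_i=F_i(\mu_{i-1})-1,$$
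and put $\lambda=\lambda_k$, $\mu=\mu_k$. Primes denote the same quantities in the second arm.

**Lemma 22 (Winning Conditions).** *Suppose that all $\mu_i$ and $\mu'_i$ are nonnegative. Then Max wins against $\tau$ if and only if $\lambda'\le\mu$, and against $\tau'$ if and only if $\lambda\le\mu'$.*

*Proof.* By symmetry it suffices to consider $\tau$. The particle goes to $v_1$, returns to $z$, and goes to $v_1$ again. Count all moves from the start of the walk, up to and including the next up move of $v_1$ or $v'_1$. Max wins exactly when this move is made by $v'_1$. Put $\alpha_{k+1}=\delta'_{k'}$ and $\alpha'_{k'+1}=\delta_k$.

If Max wins, the particle has crossed from $v_1$ to $v'_1$. Thus $\alpha_1=\alpha'_1=1$, $\alpha_{i+1}=\delta_i-1$ and $\alpha'_{i+1}=\delta'_i+1$. Induction using (2) gives $\alpha_{i+1}\le\mu_i$ and $\alpha'_{i+1}-1\ge\lambda'_i$. Hence $\lambda'\le\delta'_{k'}=\alpha_{k+1}\le\mu$.

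If Max loses, then $\alpha_1=2$, $\alpha'_1=0$, $\alpha_{i+1}=\delta_i$ and $\alpha'_{i+1}=\delta'_i$. Induction now gives $\alpha_{i+1}-1\ge\mu_i$ and $\alpha'_{i+1}\le\lambda'_i$. Hence $\mu<\alpha_{k+1}=\delta'_{k'}\le\lambda'$. ∎

### 8.2 The Reduction

**Theorem 23 (Hardness on Cycles).** *For binary zero-sum cycle games, it is NP-hard to decide whether Max has a winning strategy, and NP-hard to decide whether a pure equilibrium exists. This holds even if Min owns a single vertex.*

*Proof.* We reduce from 3-colourability, encoding choices by residues in the manner of Stockmeyer and Meyer [17]. Take a graph with $n$ vertices and $E$ edges, and let $p_1,\dots,p_n$ be the first $n$ odd primes. An integer $U$ gives vertex $i$ the colour $(U\bmod p_i)\bmod3$. Let $N=\lceil\log_2\prod_ip_i\rceil$. By the Chinese remainder theorem, every colouring arises from some $U\in[1,2^N]$. Call $U$ *bad* for edge $j$ if the ends of this edge get the same colour. This depends only on $U$ modulo the product $\pi_j$ of their two primes.

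Max owns *choice vertices*, with word $\uparrow\downarrow\downarrow$. Their three positions give $F(t)=2t+\beta$ for $\beta\in\{0,1,2\}$. Such a vertex preserves the relation $\mu_i=\lambda_i+1$. So do $v_1$ and $v'_1$, for which $F(t)=2t$.

The second arm consists of $v'_1$ and $N+E+2$ choice vertices. Max can give $\lambda'$ any integer value in $[0,2^{N+E+3}-2]$, and $\mu'=\lambda'+1$.

The first arm consists of the following vertices, in order. Only the choice vertices have an owner.

1. The vertex $v_1$ and $N$ choice vertices. The pair $(\lambda_i,\mu_i)$ is then $(U-1,U)$, where Max chooses any $U\in[1,2^{N+1}-1]$.
2. A vertex $\downarrow\downarrow\downarrow\uparrow$, with $F(t)=3t+3$, and a vertex $\uparrow\downarrow$, with $F(t)=t$. The pair becomes $(3U,3U+1)$.
3. One *test vertex* for each edge $j=1,\dots,E$. Let $\Phi_j$ be the set of integers congruent modulo $3\pi_j$ to $3\cdot2^{j-1}u$, for some $u$ that is bad for $j$. The test vertex has
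$$F(t)=\begin{cases}2t-1&\text{if }t-1\in\Phi_j,\\2t&\text{otherwise.}\end{cases}$$
 Since $\Phi_j\subseteq3\mathbb Z$, we have $F(0)=0$. The increments of $F$ are positive and have period $3\pi_j$. So $F$ is realized by the word $\prod_{t=1}^{3\pi_j}\uparrow\downarrow^{F(t)-F(t-1)}$, of length $9\pi_j$.
4. Two vertices $\downarrow\uparrow$, with $F(t)=t+1$.

The game is stopping and is built in polynomial time. All $\mu_i$ are nonnegative: the value is at least 4 before the tests, a test gives $\mu_i\ge2\mu_{i-1}-2$, and the last two vertices leave it unchanged.

A test doubles every multiple of 3. So just before test $j$ we have $\lambda_i=3\cdot2^{j-1}U$. As $\pi_j$ is odd, this number lies in $\Phi_j$ if and only if $U$ is bad for $j$. Consider the gap $\mu_i-\lambda_i$. If it equals 1, the test leaves it at 1 when $U$ is not bad, and lowers it to 0 when $U$ is bad. If it is at most 0, it stays at most 0. The last two vertices lower it by 2. Hence
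$$\mu=\lambda-1\ \text{ if $U$ gives a proper colouring},\qquad\mu<\lambda-1\ \text{ otherwise.}$$
Moreover $\lambda=3\cdot2^EU+2\le2^{N+E+3}-2$, so Max can give $\lambda'$ any value in $[0,\lambda]$.

By Lemma 22, a strategy of Max is winning if and only if $\lambda-1\le\lambda'\le\mu$. Such a strategy exists if and only if the graph is 3-colourable.

Finally, Min never has a winning strategy: Max answers $\tau$ with $\lambda'=0$, and $\tau'$ with $\lambda'=\lambda$. So a pure equilibrium exists exactly when Max has a winning strategy. ∎

## 9 Three-player Rotor Games

Theorem 18 allows either arbitrary payoffs or arbitrarily many players. It cannot allow both.

**Theorem 24 (Three Players).** *There is a three-player game without pure equilibrium whose rotor graph is tree-like and has no parallel arcs.*

*Proof.* Player $C$ owns the root $u_0$, with word $pq$. The vertex $p$ has prescribed word $p'p''u_0$, and $p'$ has prescribed word $p\,a_2$. Player $A$ owns $p''$, with word $a_1\,p$. Here $a_1$ and $a_2$ are sinks.

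If $A$ starts with $a_1$ (*early*), the first passage through $\{p,p',p''\}$ ends in $a_1$. Otherwise (*late*), the first passage returns to $u_0$ and the second ends in $a_2$. A copy of this gadget is attached at $q$, with player $B$ and sinks $b_1,b_2$. The payoffs of $(A,B,C)$ are
$$a_1:(1,0,1),\qquad a_2:(2,2,0),\qquad b_1:(2,1,0),\qquad b_2:(0,2,1).$$
Each cell below gives the exit sink and a player who gains by deviating.

| $(A,B)$ | early, early | early, late | late, early | late, late |
|---|---|---|---|---|
| $C$ starts with $p$ | $a_1$; $A$ | $a_1$; $A$ | $b_1$; $B$ | $a_2$; $C$ |
| $C$ starts with $q$ | $b_1$; $C$ | $a_1$; $B$ | $b_1$; $B$ | $b_2$; $A$ |

So none of the eight profiles is an equilibrium. ∎

## Future Work

The games of Sections 3 and 6 use parallel arcs and may omit arcs of $D$. If every arc of $D$ must appear exactly once, structured digraphs still guarantee equilibria, but we do not know which other digraphs do.

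Two complexity questions also remain. The first is to decide whether a three-player game on a tree-like multigraph has a pure equilibrium. The second is the one-player game on a cycle, since our reduction needs both strategies $\tau$ and $\tau'$ of the opponent.
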